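# Local and Global Minimax Points in Quadratic Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Local and global minimax points of a non-convex game are in general unrelated. Zhang, Poupart and Yu (2022) proved that unconstrained quadratic games are an exception: one kind of point exists iff the other does, and the local minimax points are exactly the stationary global ones. We give a short, self-contained proof of this theorem and of its matrix criteria, with no assumption of convexity or invertibility. The main observation is that the non-negative spectral subspace of the full Hessian contains the graph of a linear map. If the max-player responds according to this map, one inequality certifies local and global optimality together. It also follows that every quadratic game with a minimax point becomes convex-concave after a shear.

## 1 Introduction

In a sequential zero-sum game, one player chooses $x$ to minimize $f(x,y)$, and the other then chooses $y$ to maximize it. The natural solutions are global minimax points. As a local substitute, Jin et al. (2020) introduced local minimax points, and observed that a global minimax point need not be local minimax, or even stationary. Later work has refined this notion (Ma et al., 2023) and designed algorithms for the degenerate case, where the max-player's Hessian is singular (Chae et al., 2024; Hu and Simchi-Levi, 2026; Chen et al., 2026).

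For quadratic games, including the degenerate ones, Zhang et al. (2022, Theorems 4.1 and 4.4) determined all local and global minimax points. We regard this characterization as the main theorem of their paper, and we know of no other proof of it in full generality. The hard step is to show that a *small* move of the max-player can answer every small deviation of the min-player. If the max-player's Hessian is negative definite, the best response is linear and does the job. If it is singular, a best response may not exist. Zhang et al. (2022) therefore build a discontinuous response for each radius and estimate its payoff. This leads to the question:

> *Does one linear response suffice in every quadratic game that has a minimax point?*

We show that it does, and obtain the whole theorem from three short arguments.

- **Where does the response come from?** We read it off the eigenvectors of the full Hessian (Lemma 3.3). No estimate or case distinction is needed.
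- **Why are the matrix conditions necessary?** The payoff equals its upper envelope on the *ridge* $\partial_y f=0$, a term we take from Wang et al. (2020). Restricting to lines in the ridge treats local and global minimax points at once.
- **Why does a global minimax point yield a local one?** It minimizes the payoff on the ridge, and subtracting a Lagrange multiplier from $y$ makes it stationary.

Several ingredients have precedents. Viewing a maximal semidefinite subspace as the graph of an operator is a classical idea in indefinite inner product spaces (Bognár, 1974), and Lemma 3.3 is a variant of it. In the notation of Section 3, the linear response $-B^\dagger C^\top$ is known to work when $\mathrm{null}(B)\subseteq\mathrm{null}(C)$ (see van Waarde et al., 2022). That assumption excludes even the game $xy$. Lemma 3.2 is a standard Schur complement computation, versions of which appear in Zhang et al. (2022) and Chae et al. (2024). A similar use of a multiplier appears in Cipolla et al. (2026, Corollary 2.5) for convex-concave quadratic problems. Our proof of stationarity is the usual first-order argument (Jin et al., 2020), written out for quadratics.

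We assume none of these results. Section 2 fixes the definitions, Section 3 gives the statements, and Appendix A contains the complete proofs.

**Notation:** For a matrix $M$, we write $\mathcal R(M)$ for its range and $M^\dagger$ for its pseudoinverse. The matrix $P_M^\perp=I-MM^\dagger$ is the orthogonal projection onto $\mathrm{null}(M^\top)=\mathcal R(M)^\perp$. Points are denoted by $z=(x,y)$ and directions by $w=(u,v)$, both read as column vectors. Orthogonality is Euclidean, while $\|\cdot\|$ may be any norm.

## 2 Global and local optimal points

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be smooth and fix $z^*=(x^*,y^*)$. We call $z^*$ *stationary* if $\nabla f(z^*)=0$. The global and local upper envelopes are
$$
\bar f(x)=\sup_{y\in\mathbb R^m}f(x,y),\qquad \bar f_\epsilon(x)=\max_{\|y-y^*\|\le\epsilon}f(x,y).
$$
Thus $\bar f_\epsilon\le\bar f\le+\infty$.

**Definition 2.1 (global minimax).** The point $z^*$ is global minimax if $y^*$ maximizes $f(x^*,\cdot)$ and $x^*$ minimizes $\bar f$.

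**Definition 2.2 (local minimax).** The point $z^*$ is local minimax if $y^*$ locally maximizes $f(x^*,\cdot)$, and there are positive radii $\epsilon_k\to0$ such that $x^*$ locally minimizes each $\bar f_{\epsilon_k}$.

These are the definitions used by Zhang et al. (2022). The neighborhood of $x^*$ in Definition 2.2 may depend on $k$.

## 3 Quadratic games

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{m\times m}$ be symmetric, let $C\in\mathbb R^{n\times m}$, and consider
$$
q(z)=\tfrac12z^\top Kz+p^\top z+\tfrac c2,\qquad K=\begin{bmatrix}A&C\\C^\top&B\end{bmatrix},\qquad p=\begin{bmatrix}a\\b\end{bmatrix}.
$$
The stationary points are the solutions of $Kz+p=0$. Put $L=CP_B^\perp$ and $S=A-CB^\dagger C^\top$. The relevant second-order condition is
$$
B\preceq0\qquad\text{and}\qquad P_L^\perp SP_L^\perp\succeq0.\tag{3.1}
$$

**Theorem 3.1 (minimax points of quadratic games; Zhang et al., 2022).** *For every unconstrained quadratic game $q$:*

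**(a)** *A point $z^*$ is global minimax iff (3.1) holds, $\partial_yq(z^*)=0$ and $P_L^\perp\partial_xq(z^*)=0$.*

**(b)** *A point $z^*$ is local minimax iff (3.1) holds and $z^*$ is stationary.*

**(c)** *The local minimax points are exactly the stationary global minimax points.*

**(d)** *A global minimax point exists iff a local minimax point exists, iff (3.1) holds and $p\in\mathcal R(K)$.*

For $p=0$, parts (a)–(c) give Theorem 4.1 of that paper. Parts (c) and (d) are its Theorem 4.4.

### 3.1 The ridge and a linear response

Define the quadratic form of the Hessian and the space of directions along which $\partial_yq$ is constant:
$$
Q(w)=w^\top Kw,\qquad W=\{(u,v):C^\top u+Bv=0\}.
$$
The first lemma translates the conditions of Theorem 3.1. It is the only place where we compute with pseudoinverses.

**Lemma 3.2 (the matrix conditions in terms of the ridge).**

**(i)** *$P_L^\perp SP_L^\perp\succeq0$ iff $Q\ge0$ on $W$.*

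**(ii)** *For $g\in\mathbb R^n$, we have $P_L^\perp g=0$ iff $(g,0)\perp W$, iff $(g,0)=K(0,\lambda)$ for some $\lambda\in\mathbb R^m$.*

A deviation $u$ of the min-player need not extend to a direction $(u,v)\in W$. Nevertheless, non-negativity on $W$ provides an answer to every deviation.

**Lemma 3.3 (linear response).** *If $Q\ge0$ on $W$, then there is a matrix $T\in\mathbb R^{m\times n}$ such that $Q(u,Tu)\ge0$ for all $u\in\mathbb R^n$.*

Under (3.1), every stationary point therefore satisfies
$$
q(x^*,y^*+v)\ \le\ q(x^*,y^*)\ \le\ q(x^*+u,\,y^*+Tu)\qquad\text{for all }u,v.\tag{3.2}
$$
This gives global optimality because it holds for all $u$. It gives local optimality because $Tu\to0$ as $u\to0$.

**Example 3.4 (a linear response where no best response exists).** Let $q(x,y)=-x^2+xy$. Then $W=\{0\}\times\mathbb R$ and $Q$ vanishes on $W$. For $x\ne0$ we have $\bar q(x)=+\infty$, and the usual response $-B^\dagger C^\top x=0$ gives a negative payoff. The positive eigenvalue of $K$ has eigenvector $(1,1+\sqrt2)$. Our construction gives $T=1+\sqrt2$, and indeed $q(x,Tx)=\sqrt2\,x^2\ge0$.

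Zhang et al. (2022) remark that quadratic games with minimax points have a hidden convexity, since $\bar q$ is convex. The linear response exhibits this convexity in the payoff itself.

**Corollary 3.5 (convex-concave after a shear).** *If $q$ has a local or global minimax point, then $q_T(x,y):=q(x,y+Tx)$ is convex in $x$ and concave in $y$ for some matrix $T$. For this $T$, a point $(x^*,y^*)$ is local minimax for $q$ iff $(x^*,y^*-Tx^*)$ is a saddle point of $q_T$.*

### 3.2 Comparison with the original proof

The table compares the two proofs step by step, with $u=x-x^*$.

| Step | Zhang et al. (2022, Appendix C) | This paper |
|---|---|---|
| Response | $-B^\dagger C^\top u+\epsilon L^\top u/(2\lVert L^\top u\rVert)$, one for each $\epsilon$ | $Tu$, the same for all $\epsilon$ |
| Its payoff | Decompose $u$, bound the terms using a singular value and two operator norms, and treat two degenerate cases | $(u,Tu)$ lies in a subspace where $Q\ge0$ |
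| Global minimax points | Compute $\bar q$ and its domain, then minimize | Lines in the ridge, and (3.2) again |
| Stationarity | A general theorem resting on Danskin's theorem and non-smooth optimality conditions | One Taylor expansion |
| Linear terms and range condition | A second proof, with a second computation of $\bar q$ | Included in the same argument |

**Remark 3.6 (response radius).** By (3.2), deviations of size at most $\delta$ are answered within radius $\|T\|\delta$. Hence local minimax points of quadratic games are calm in the sense of Ma et al. (2023). A linear bound on the radius is already implicit in the original estimate. The additional information here is that the response itself can be linear.

## 4 Conclusion

We proved the characterization of minimax points in quadratic games from the spectral theorem and the exact Taylor formula. Local and global optimality agree at stationary points because, when (3.1) holds, one linear response works at every scale. Equivalently, the local minimax points are the saddle points of a convex-concave game written in sheared coordinates.

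## Appendix A. Proofs in Section 3

**Proof of Lemma 3.2.** A vector $u$ extends to some $(u,v)\in W$ iff $C^\top u\in\mathcal R(B)$, that is, iff $L^\top u=P_B^\perp C^\top u=0$. So the first components of the vectors in $W$ form exactly $\mathcal R(P_L^\perp)$.

For $(u,v)\in W$, the identities $C^\top u=-Bv$ and $B=BB^\dagger B$ give
$$
Q(u,v)=u^\top Au-v^\top Bv=u^\top Su.
$$
These two facts prove (i), and the first also proves the first equivalence in (ii). The second equivalence holds because $W$ is the null space of $[\,C^\top\ \ B\,]$. Its orthogonal complement is therefore the range of the transpose, which is $\{K(0,\lambda):\lambda\in\mathbb R^m\}$. ∎

**Proof of Lemma 3.3.** Let $E_+$ and $E_-$ be the spans of the eigenvectors of $K$ with non-negative and negative eigenvalues, respectively. We claim that $(u,v)\mapsto u$ maps $E_+$ onto $\mathbb R^n$.

Let $g$ be orthogonal to the image. Then $(g,0)\in E_+^\perp=E_-=KE_-$, so
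$$
(g,0)=Kw\quad\text{for some }w\in E_-.
$$
The last $m$ rows of this equation say that $w\in W$, so $Q(w)\ge0$. Since $Q$ is negative definite on $E_-$, we get $w=0$ and hence $g=0$. This proves the claim.

For each standard basis vector $e_i$, choose the column $Te_i$ so that $(e_i,Te_i)\in E_+$. Then every $(u,Tu)$ lies in $E_+$, where $Q\ge0$. ∎

**Proof of Theorem 3.1.** We use the exact expansion
$$
q(z+w)=q(z)+\nabla q(z)^\top w+\tfrac12Q(w).\tag{A.1}
$$
Taking $w=(0,v)$ shows that
$$
y\text{ maximizes }q(x,\cdot)\text{ locally}\iff\text{it does so globally}\iff B\preceq0\text{ and }\partial_yq(x,y)=0.\tag{A.2}
$$

*Necessity in (a) and (b).* Let $z^*$ be global or local minimax. By (A.2), $B\preceq0$ and $\nabla q(z^*)=(g,0)$ for some $g$. In either case $\bar q(x)\ge q(z^*)$ for $x$ near $x^*$. In the local case this follows from $\bar q(x)\ge\bar q_{\epsilon_1}(x)\ge\bar q_{\epsilon_1}(x^*)=q(z^*)$.

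Let $w=(u,v)\in W$. Then $\partial_yq$ vanishes on the line $z^*+tw$. For small $|t|$, (A.2) and (A.1) give
$$
0\le\bar q(x^*+tu)-q(z^*)=q(z^*+tw)-q(z^*)=t\,g^\top u+\tfrac12t^2Q(w).
$$
Hence $g^\top u=0$ and $Q(w)\ge0$. By Lemma 3.2, (3.1) holds and $P_L^\perp g=0$.

If $z^*$ is local minimax, we must also show that $g=0$. Let $\kappa=\max_{\|v\|\le1}|g^\top Cv|$. For each $k$ and all small $t>0$, (A.1) and $B\preceq0$ give
$$
0\le\bar q_{\epsilon_k}(x^*-tg)-q(z^*)\le-t\,g^\top g+t\epsilon_k\kappa+\tfrac12t^2g^\top Ag.
$$
Dividing by $t$ and letting $t\downarrow0$ yields $g^\top g\le\epsilon_k\kappa$. Letting $k\to\infty$ yields $g=0$.

*Sufficiency in (b).* Suppose that (3.1) holds and $z^*$ is stationary. Lemmas 3.2(i) and 3.3 provide $T$, and (A.1) then gives (3.2). Fix any $\epsilon>0$. The left inequality of (3.2) says that $y^*$ maximizes $q(x^*,\cdot)$, so $\bar q(x^*)=\bar q_\epsilon(x^*)=q(z^*)$. The right inequality gives
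$$
\bar q(x^*+u)\ge q(z^*)\ \text{ for all }u,\qquad \bar q_\epsilon(x^*+u)\ge q(z^*)\ \text{ whenever }\|Tu\|\le\epsilon.
$$
Thus $z^*$ is both local and global minimax.

*Sufficiency in (a).* Suppose that $z^*$ satisfies the conditions in (a). By Lemma 3.2(ii), $\nabla q(z^*)=K(0,\lambda)$ for some $\lambda$. So $(x^*,y^*-\lambda)$ is stationary, and by the previous step it is local and global minimax. In particular, $x^*$ minimizes $\bar q$. By (A.2), $y^*$ maximizes $q(x^*,\cdot)$. Hence $z^*$ is global minimax.

*Parts (c) and (d).* Comparing (a) with (b) gives (c), so every local minimax point is global minimax. Conversely, a global minimax point satisfies the conditions in (a), and we just obtained from it the local minimax point $(x^*,y^*-\lambda)$. Finally, by (b), a local minimax point exists iff (3.1) holds and $Kz+p=0$ is solvable, which means $p\in\mathcal R(K)$. ∎

**Proof of Corollary 3.5.** Theorem 3.1 gives (3.1), so Lemmas 3.2(i) and 3.3 provide $T$. The Hessian forms of $q_T$ in $x$ and in $y$ are $Q(u,Tu)\ge0$ and $v^\top Bv\le0$. Thus $q_T$ is convex-concave, and its saddle points are its stationary points. The invertible map $(x,y)\mapsto(x,y+Tx)$ carries these onto the stationary points of $q$, which are its local minimax points by Theorem 3.1(b). ∎
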